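# PrIC3 Is Sound: A Proof without the Frame Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** PrIC3, due to Batz et al., extends IC3 to finite Markov decision processes. Its main theorem is soundness: for every heuristic, the answer *true* implies that the maximal probability of reaching a bad state is at most the given threshold. We prove this in a few lines, without first establishing the four IC3 invariants. The proof inspects the last write to a frame entry and takes a minimum over a suffix of the frames. We also show that the accompanying termination claim fails if visited states are recorded per call, and that it holds for adequate heuristics if they are accumulated.

## 1 Introduction

*IC3.* The algorithm IC3, or property directed reachability (PDR) [3,4], proves safety by refining a sequence of *frames* until two neighbors agree.

*PrIC3.* Batz, Junges, Kaminski, Katoen, Matheja, and Schröer [2] carried this idea over to Markov decision processes (MDPs). Their frames assign probabilities to states, and a heuristic $\mathcal H$ proposes the values. Their central result is that the core algorithm $\mathsf{PrIC3}_{\mathcal H}$ is sound for every $\mathcal H$ [2, Thms. 1 and 3].

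*Towards a direct proof.* The proofs we know follow one plan. They state several invariants of the whole frame sequence, show that each operation preserves them, and conclude by induction over the run that the repeated frame is inductive. In [2] there are four invariants: initiality, the chain property, frame-safety, and relative inductivity. We prove soundness without any of them. This requires new answers to the two problems they solve.

*Challenge 1 (Tests become outdated).* A value is written after a test against some frame, but that frame changes later. We look only at the *last* change of an entry. Frames never increase, so the test that permitted this change still succeeds at the end of the run. △

*Challenge 2 (Tests concern the wrong frame).* A value in $F_{i+1}$ may have been tested against a frame far to the right of $F_i$. The usual proof moves the test back to $F_i$ along the chain $F_i\le F_{i+1}\le\cdots$. We change the witness to $\min(F_i,F_{i+1},\dots)$, which lies below all these frames by definition. △

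*Structure of this paper.* Sect. 2 fixes the problem. Sect. 3 contains the algorithm and the entire soundness proof. The later sections are supplements, and Sect. 3 does not depend on them. Sect. 4 recovers the modular form of the theorem, and Sect. 5 treats termination and completeness.

**Related Work.**

*Lattice-theoretic PDR.* The simplest earlier proofs we know are those for LT-PDR [6] and AdjointPDR [5]. These algorithms work over complete lattices and have variants for MDPs. The first proof shows that every rule preserves "KT sequences". The second derives soundness from the invariants of a "positive chain". Both establish the chain property, relative inductivity, and safety of the frames, and both use the repeated frame as the witness. Our argument omits these three preservation proofs.

*Borrowed ideas.* That a successful test survives the strengthening of frames is a standard observation about IC3 [3]. Eén, Mishchenko, and Brayton [4] store each clause only at its highest level, so that a frame is the conjunction of a suffix of the stored sets. Our witness is the quantitative form of that conjunction. The contribution here is to use it as a proof device that replaces the invariants. Like the earlier proofs, ours ends with Park's lemma [7].

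## 2 Problem Statement

An *MDP* has finite sets $S$ of states and $\mathrm{Act}$ of actions, an initial state $s_I$, and transition probabilities $P(s,a,s')$. Each state $s$ has a nonempty set $\mathrm{Act}(s)$ of enabled actions. For these, $P(s,a,\cdot)$ is a distribution, and for all others it is zero. Fix an MDP, a set $B\subseteq S$ of bad states, and a threshold $\lambda\in[0,1]$.

A *frame* is a map $F\colon S\to[0,1]$. Order and minima of frames are pointwise, and $\mathbf 0,\mathbf 1$ are the constant frames. The *Bellman operator* is $\Phi=\max_a\Phi_a$, where

$$\Phi_a(F)[s]=\begin{cases}1&\text{if } s\in B,\\ \sum_{s'}P(s,a,s')\,F[s']&\text{otherwise.}\end{cases}$$

The maximum at $s$ is attained by an enabled action, and $\Phi$ is monotone. The maximal probability of reaching $B$ from $s$ equals $(\operatorname{lfp}\Phi)[s]$, where $\operatorname{lfp}$ denotes the least fixed point [1, Ch. 10]. The MDP is *safe* if $(\operatorname{lfp}\Phi)[s_I]\le\lambda$.

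We use *Park's lemma* [7], which holds for every monotone map on a complete lattice:

$$\Phi(G)\le G\quad\text{implies}\quad\operatorname{lfp}\Phi\le G.$$

> **Goal.** Show that $\mathsf{PrIC3}_{\mathcal H}$ returns *true* only on safe MDPs, whatever $\mathcal H$ is.

## 3 The Core PrIC3 Algorithm

### 3.1 Frames and Obligations

We recall the algorithm of [2]. Frames are global variables. An *obligation* $(i,s,\delta)$ asks for $F_i[s]\le\delta$. The heuristic $\mathcal H(s,a,\delta)$ returns values $\delta_1,\dots,\delta_n\in[0,1]$ for the $a$-successors $s_1,\dots,s_n$ of $s$.

```
Algorithm 1: PrIC3_H
1  F_0 ← Φ(0);  F_1 ← 1;  k ← 1;  old ← ∅
2  loop
3     success, sub ← Strengthen_H
4     if not success then return false, sub
5     F_{k+1} ← 1
6     Propagate
7     if F_i = F_{i+1} for some 1 ≤ i ≤ k then return true
8     if old = sub then return false, sub
9     k ← k+1;  old ← sub

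Algorithm 2: Strengthen_H
1  Q ← {(k, s_I, λ)}
2  while Q is not empty
3     pop an obligation (i, s, δ) with minimal i
4     if i = 0 or (s ∈ B and δ < 1) then return false, touched
5     if Φ_a(F_{i-1})[s] > δ for some a ∈ Act(s) then
6        push (i, s, δ) and (i-1, s_1, δ_1), ..., (i-1, s_n, δ_n),
            where δ_1, ..., δ_n = H(s, a, δ)
7     else F_j[s] ← min(F_j[s], δ) for j = 1, ..., i
8  return true, touched
```

Here *touched* is the set of states that have appeared in $Q$. Line 6 of Alg. 2 *expands* an obligation, and line 7 *resolves* it.

Propagate visits finitely many pairs $(\ell,s)$ with $\ell\le k$, in any order. For each, it sets $\delta=F_\ell[s]$ and, if $\Phi(F_\ell)[s]\le\delta$, executes $F_{\ell+1}[s]\leftarrow\min(F_{\ell+1}[s],\delta)$. As in [2, Sect. 6], updating a frame means adding an upper bound. (Plain assignment gives the same runs; see App. A.1.)

### 3.2 Guarded Writes

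Every frame $F_j$ with $j\ge1$ is created as $\mathbf 1$. Afterwards it is modified only by *guarded writes*:

$$F_j[s]\leftarrow\min(F_j[s],\delta),\quad\text{after a successful test }\ \Phi(F_\ell)[s]\le\delta\ \text{ with }\ \ell\ge j-1 .$$

Indeed, $\ell=i-1$ in line 7 of Alg. 2, and $\ell=j-1$ in Propagate. In particular, frames never increase.

**Lemma 1.** *At any moment, for every entry $F_j[s]$ with $j\ge1$,*

$$\Phi(F_\ell)[s]\le F_j[s]\quad\text{for some }\ell\ge j-1.\tag{$\star$}$$

*Proof.* If the entry has never changed, it equals $1$. Otherwise it equals the value $\delta$ of its last change, which followed a successful test $\Phi(F_\ell)[s]\le\delta$ with $\ell\ge j-1$. Since then $F_\ell$ has not increased, and $\Phi$ is monotone. ∎

### 3.3 Proving Safety

**Theorem 1 (Soundness of $\mathsf{PrIC3}_{\mathcal H}$).** *For every heuristic $\mathcal H$, if Alg. 1 returns true, then the MDP is safe.*

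*Proof.* Consider the frames on return. Since $F_i=F_{i+1}$ with $i\le k$,

$$G\;:=\;\min(F_i,\dots,F_{k+1})\;=\;\min(F_{i+1},\dots,F_{k+1}).$$

Given $s$, choose $j\ge i+1$ with $G[s]=F_j[s]$, and choose $\ell$ by $(\star)$. Then $\ell\ge i$, so $G\le F_\ell$ and

$$\Phi(G)[s]\;\le\;\Phi(F_\ell)[s]\;\le\;F_j[s]\;=\;G[s].$$

The last call of Strengthen emptied its queue, so it resolved $(k,s_I,\lambda)$. By Park's lemma,

$$(\operatorname{lfp}\Phi)[s_I]\;\le\;G[s_I]\;\le\;F_k[s_I]\;\le\;\lambda.\qquad∎$$

The proof allows arbitrary additional guarded writes. It therefore also covers generalization steps that test and lower many entries at once. It even applies when the usual invariants fail.

*Example 1.* Take the deterministic system $p\to q\to r\to r$ with $B=\emptyset$, so that $F_0=\mathbf 0$. Starting from $F_1=F_2=F_3=\mathbf 1$, write $0$ successively to

$$F_1[r],\quad F_2[r],\quad F_3[q],\quad F_1[p],\quad F_2[p].$$

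This is not a run of Alg. 1, but the writes are guarded, with $\ell=0,1,2,3,3$. In the order $(p,q,r)$ we get $F_1=F_2=(0,1,0)$ and $F_3=(1,0,1)$. The frames do not form a chain, and $\Phi(F_1)\not\le F_2=F_1$. The usual witness thus fails, whereas $G=\mathbf 0$ is inductive. △

## 4 Strengthening by Specification

Batz et al. also state soundness for unspecified subroutines that are *assumed* to maintain their invariants. We derive this form too. Let $\mathrm{Inv}(k)$ denote the four invariants:

$$F_0=\Phi(\mathbf 0),\qquad F_0\le\dots\le F_k,\qquad F_j[s_I]\le\lambda\ \ (j\le k),\qquad \Phi(F_j)\le F_{j+1}\ \ (j<k).$$

Let $\mathrm{Pre}(k)$ be the same conditions without $F_k[s_I]\le\lambda$. A strengthening procedure is *sound* if, started under $\mathrm{Pre}(k)$, it establishes $\mathrm{Inv}(k)$ whenever it succeeds.

One boundary case needs care. If $s_I\in B$ and $\lambda<1$, then $\mathrm{Pre}(1)$ fails at the start, so this specification does not constrain the procedure at all. The modular statement must exclude this trivially unsafe input. The proof in [2] does so implicitly by assuming that the invariants hold for $F_0$. Theorem 1 needs no such exclusion.

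**Theorem 2 (Modular form).** *Assume that $s_I\notin B$ or $\lambda=1$. Run Alg. 1 with any sound strengthening procedure and any Propagate that preserves $\mathrm{Pre}(k+1)$. If it returns true, then the MDP is safe.*

*Proof.* Only the bookkeeping of [2] remains. Initially $\mathrm{Pre}(1)$ holds. Unless the algorithm returns false, lines 3–6 lead from $\mathrm{Pre}(k)$ through $\mathrm{Inv}(k)$ to $\mathrm{Pre}(k+1)$. On return in line 7 we thus have $\Phi(F_i)\le F_{i+1}=F_i$ and $F_i[s_I]\le\lambda$. Park's lemma applies. ∎

**Lemma 2.** *Alg. 2 is a sound strengthening procedure.*

*Proof.* Under $\mathrm{Pre}(k)$, property $(\star)$ holds with $\ell=j-1$. It still holds on exit: unchanged entries keep their $\ell$, and changed entries are handled as in Lemma 1. The frame $F_0=\Phi(\mathbf 0)$ is never written, and $(\star)$ gives $F_0\le F_1$. Line 7 caps a prefix of $F_1[s]\le\dots\le F_k[s]$, which keeps this list sorted. Along this chain, $(\star)$ yields $\Phi(F_{j-1})\le F_j$. On success we also have $F_j[s_I]\le F_k[s_I]\le\lambda$. ∎

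On the excluded input, Alg. 2 fails at once in line 4. Hence Theorem 1 remains true, on all inputs, for every Propagate that preserves $\mathrm{Pre}(k+1)$.

## 5 Dealing with Termination and Potential Counterexamples

A heuristic is *adequate* if its output satisfies $\sum_m P(s,a,s_m)\,\delta_m\le\delta$ for $s\notin B$.

**Strengthen terminates.**

**Lemma 3.** *Alg. 2 terminates for every adequate heuristic.*

*Proof.* Suppose $(i,s,\delta)$ is expanded with action $a$. Then $s\notin B$, by lines 4 and 5. The new obligations of index $i-1$ are resolved before any obligation of index $i$ is popped again. From then on, $\Phi_a(F_{i-1})[s]\le\delta$ by adequacy. So each triple is expanded at most once per action. Downward induction from the single triple of index $k$ shows that there are finitely many pushes. Every iteration performs a pop. ∎

**The core loop needs accumulated subsystems.** According to [2, Thm. 2], Alg. 1 terminates whenever its subroutines do. However, line 8 compares only consecutive values of *sub*, and these can alternate.

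**Proposition 1.** *If touched contains only the states of the current call, then Alg. 1 diverges for some three-state MDP, adequate heuristic, and propagation order.*

The example is in App. A.2. The remedy is to let *sub* *accumulate* the touched states of all calls in the current run. This does not affect soundness.

**The outer loop is then complete.** The full algorithm [2, Alg. 3] keeps a set $T\subseteq S$ and an oracle $\Omega\colon S\to[0,1]$. It repeats the following steps until $T=S$, and then returns whether $\Omega(s_I)\le\lambda$.

1. Run Alg. 1 with a heuristic built from $\Omega$. If it returns true, return true.
2. If the MDP restricted to *sub* is unsafe, return false. Transitions leaving *sub* are discarded in this check.
3. Enlarge $T$ and refine $\Omega$.

**Theorem 3.** *Suppose that sub accumulates, all heuristics are adequate, and the auxiliary procedures terminate. Then Alg. 1 stops within $|S|+1$ rounds. If, in addition, step 3 strictly enlarges every $T\ne S$ and produces $\Omega=\operatorname{lfp}\Phi$ once $T=S$, then the full algorithm decides safety.*

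*Proof.* Each round of Alg. 1 terminates by Lemma 3, and each round that does not return strictly enlarges *old*. The outer loop terminates because $T$ grows.

An answer in step 1 is correct by Theorem 1, and the final answer is correct by the assumption on $\Omega$. For step 2, let $\Phi'$ be the Bellman operator of the restricted MDP, and let $V$ be the restriction of $\operatorname{lfp}\Phi$ to *sub*. Dropping nonnegative summands gives $\Phi'(V)\le V$. Park's lemma then yields $\lambda<(\operatorname{lfp}\Phi')[s_I]\le(\operatorname{lfp}\Phi)[s_I]$. ∎

## 6 Conclusion

Soundness of $\mathsf{PrIC3}_{\mathcal H}$ follows from two features of its code: all writes are guarded, and a successful strengthening resolves the initial obligation. Once two neighboring frames agree, the minimum of the frames from that position onward certifies safety.

## A Omitted Proofs

### A.1 Propagation by Plain Assignment

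Suppose Propagate executes $F_{\ell+1}[s]\leftarrow F_\ell[s]$ after its test. For $s\in B$, all entries remain $1$. For $s\notin B$, the list $F_0[s],F_1[s],\dots$ starts as $0,1$. It stays sorted when we append $1$, cap a prefix, or copy an entry to its right neighbor. So the assignment always agrees with the minimum used in Sect. 3.1. ∎

### A.2 Proof of Proposition 1

Take states $x,y,t$, with $s_I=x$, $B=\emptyset$, and $\lambda=\tfrac12$. The transitions, all of probability one, are

$$x\xrightarrow{a}y,\qquad x\xrightarrow{b}t,\qquad y\xrightarrow{a}x,\qquad t\xrightarrow{a}t.$$

The heuristic returns $\delta/2$ for the unique successor, so it is adequate. Propagate visits all states for $\ell=1,\dots,k$, in increasing order of $\ell$. Since $F_0=\mathbf 0$, obligations of index $1$ are resolved immediately, and Strengthen never fails.

For $n\in\mathbb Z$, put $d_n=\min(1,2^{-n-1})$, and let $z_n$ be $x$ for even $n$ and $y$ for odd $n$. Put $e_k=d_{2\lfloor k/2\rfloor-1}$. We claim that after propagation in round $k$,

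$$F_j[z_{k-j}]=d_{k-j},\qquad F_j[z_{k-j-1}]=d_{k-j-1},\qquad F_j[t]=e_k\qquad(1\le j\le k+1).$$

For $k=0$ this describes the initial frame $F_1=\mathbf 1$. Assume the claim for $k-1$ and consider round $k$.

*Action $a$.* For $0\le n\le k-2$, the obligation $(k-n,z_n,d_n)$ initially finds $F_{k-n-1}[z_{n+1}]=d_{n-1}>d_n$. It therefore spawns $(k-n-1,z_{n+1},d_{n+1})$. Resolving the resulting $k$ obligations gives the claimed values at $x$ and $y$.

*Action $b$.* For even $n\le k-2$, this action causes an expansion exactly when $e_{k-1}>d_n$. That happens exactly when $k$ is even and $n=k-2$. In this case $(1,t,d_{k-1})$ is spawned and sets $F_1[t]=e_k$. For odd $k$, the state $t$ is not touched, and $e_k=e_{k-1}$.

*Propagation.* The value $e_k$ at $t$ passes every test and reaches all frames up to $F_{k+1}$. For $1\le j\le k$, the value $F_j[z_{k-j}]$ fails its test because $d_{k-j-1}>d_{k-j}$. The value $F_j[z_{k-j-1}]$ is already present in $F_{j+1}$. This proves the claim.

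Now $\min(F_j[x],F_j[y])=d_{k-j}$ is strictly increasing for $1\le j\le k+1$, so line 7 of Alg. 1 never returns. The successive values of *sub* are

$$\{x\},\ \{x,y,t\},\ \{x,y\},\ \{x,y,t\},\ \{x,y\},\ \dots,$$

so line 8 never returns either. ∎
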